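# A Converse to the Bounds for VC Dimension in O-minimal Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that o-minimality, the hypothesis of the Karpinski–Macintyre bound for VC dimension, is also necessary for it. If the growth exponents of networks over a basis of continuous functions are bounded by any function of the number of programmable parameters, then the basis is o-minimal. As an application, every continuous activation function that is not o-minimal has networks of size $W$ and VC dimension $\Omega(W^2\log W)$, and this is best possible.

# Introduction

The standard sigmoid is definable in an o-minimal structure. This is why sigmoidal networks have finite VC dimension [MS93], and the same reasoning covers present-day architectures [K+26]. Karpinski and Macintyre [KM95, Theorem 7] made it quantitative. Over an o-minimal $C^\infty$ basis, a quantifier-free formula with $s$ atoms and $\ell$ programmable parameters has VC dimension at most
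$$2\log B+17\,\ell\log s .$$
The basis and the size of the terms enter only through $B$. The coefficient of $\log s$ depends on $\ell$ alone. We ask:

*Which activation functions admit a bound of this shape?*

Among continuous functions, the answer is exactly the o-minimal ones, even if $17\ell$ is replaced by an arbitrary function of $\ell$ (Theorem 12). The VC dimension itself also detects o-minimality. Piecewise polynomial networks of size $W$ have VC dimension $O(W^2)$ [GJ95], and this order is attained [KS97]. We prove that any bound $o(W^2\log W)$ forces o-minimality, while $O(W^2\log W)$ does not (Theorems 14 and 16).

The earlier negative results for networks that we know concern particular activations, such as Sontag's example of infinite VC dimension [S92]. If bounds are assumed for all *first-order* formulas, converses are known from the work of Simon [S11] and of Dolich and Goodrick [DG17]. We owe to [DG17] the idea of repeatedly magnifying a discrete set. Those arguments use quantifiers to reduce to one variable. A network has no quantifiers, and we show in 2.6 that for quantifier-free formulas no reduction to a bounded number of parameters is possible.

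## 1 Model-theoretic Preliminaries

Throughout, $M$ is the ordered real field enriched by some total *continuous* functions $\mathbf R^k\to\mathbf R$, its primitives. Terms may contain real constants, and we identify a term with the function it defines. Logarithms are to base 2.

In a formula $\Phi(v,y)$ we call $v$ the input and $y\in\mathbf R^\ell$ the programmable parameters, or *weights*. The *growth function* $\Pi_\Phi(n)$ is the largest number of labellings of $n$ inputs obtained as $y$ varies. We write $\Pi_\tau$ when $\Phi$ is $\tau(v,y)>0$.

For a term $\tau$, let $\mathrm{VC}_\tau(s)$ be the largest VC dimension of a Boolean combination of
$$\tau(v^1,y)>0,\ \dots,\ \tau(v^s,y)>0,$$
with input $(v^1,\dots,v^s)$ and weights $y$. For these formulas the number $B$ of [KM95] depends only on $\tau$.

*Definition.* $M$ is *o-minimal* if every definable subset of $\mathbf R$ is a finite union of points and intervals. $M$ has the *Khovanski property* if, for each term $F(y,t)$, the number of connected components of $\{y:F(y,t)=0\}$ is bounded independently of $t$.

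See [D98] for the general theory. We start from two known results.

**Theorem 1** ([KM97], [JL10]; see [ADHMS16, Theorem 1.1]). In an o-minimal structure, every formula $\Phi$ with $\ell$ weights has $\Pi_\Phi(n)=O(n^\ell)$.

**Theorem 2** (Wilkie [W99]). If the primitives are $C^\infty$ and $M$ has the Khovanski property, then $M$ is o-minimal.

The smoothness assumption in Theorem 2 is weakened in [KM99] and [FS10]. We need the statement for continuous primitives, and include a proof in 2.4. A reader interested only in the setting of [KM95] may skip that subsection.

## 2 The Main Result

In 2.1–2.3 we assume that the Khovanski property fails. We construct a term map that spreads each of many small regions over a common large region. Iterating it stores arbitrarily long words in a fixed number of weights.

**2.1** We first turn components into minima.

**Lemma 3.** There is a term $H(y,t)$ such that for every $N$ some $H(\cdot,t)$ has at least $N$ strict local minima.

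*Proof.* Let $F(x,t)$ violate the Khovanski property. Put $y=(x,z)$ and
$$G=F(x,t)^2+(|x|^2+z^2-R^2)^2 .$$
For suitable $t$ and $R$, the zero set of $G$ is compact and has at least $N$ components. Split it into $N$ disjoint nonempty compact sets, and take disjoint compact neighbourhoods $Q_1,\dots,Q_N$ of them. Then $G>0$ on each $\partial Q_i$.

Let $H=G+\langle a,y\rangle$, with parameters $t,R,a$. For small $a$, all minimizers of $H$ on $Q_i$ are interior. Each of them is a supergradient of the concave function $a\mapsto\min_{Q_i}H$, which is differentiable almost everywhere. So for almost every small $a$ the minimizer in each $Q_i$ is unique. $\square$

**2.2** Near a nondegenerate minimum of a smooth function, the gradient covers a neighbourhood of $0$. We need a substitute for the gradient which is given by terms and requires no smoothness.

Put $L_0=0$ and $L_k=2L_{k-1}+2$. We define a coordinate projection $\rho:\mathbf R^{L_k}\to\mathbf R^k$ and, for continuous $H:\mathbf R^k\to\mathbf R$, a map $\Gamma_H:\mathbf R^{L_k}\to\mathbf R^{L_k}$. For $k=0$ both are trivial. For $k\ge1$ write
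$$H^u=H(\cdot,u),\qquad \xi=(\xi^0,u^0,\xi^1,u^1),\qquad \xi^0,\xi^1\in\mathbf R^{L_{k-1}},$$
and set $\rho\xi=(\rho\xi^0,u^0)$ and
$$\Gamma_H(\xi)=\Big(\Gamma_{H^{u^0}}(\xi^0),\ \Gamma_{H^{u^1}}(\xi^1),\ u^1-u^0,\ H(\rho\xi^1,u^1)-H(\rho\xi^0,u^0)\Big).$$
If $H$ is a term with parameters, so are the coordinates of $\Gamma_H$. Its source and target have the same dimension, which will allow iteration.

A *pit* is a pair $(H,P)$, where $P\subset\mathbf R^k$ is a compact box and $\min_PH<\min_{\partial P}H$. For $k=0$ there is no condition.

**Lemma 4.** Let finitely many pits $(H_i,P_i)$ in $\mathbf R^k$, a finite set $T\subset(0,1)^{L_k}$ and $\varepsilon>0$ be given. There is one diagonal matrix $\Lambda$ such that, for every $i$ and every $z\in T$, some $\xi$ satisfies
$$\rho\xi\in P_i,\qquad H_i(\rho\xi)<\min_{P_i}H_i+\varepsilon,\qquad \|\Lambda\Gamma_{H_i}(\xi)-z\|_\infty<\varepsilon .$$

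*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $P_i=P_i'\times J_i$ and $m_i(u)=\min_{P_i'}H_i^u$. The function $m_i$ is continuous, and its largest minimizer $u_i$ on $J_i$ is interior to $J_i$. Choose $\delta>0$ so that, for all $i$ and $|u-u_i|\le\delta$,
$$u\in J_i,\qquad (H_i^u,P_i')\text{ is a pit},\qquad m_i(u)<m_i(u_i)+\varepsilon/2 .$$

For each $i$ and each $z=(z^0,z^1,\alpha,\beta)\in T$, consider
$$\varphi(u)=m_i(u+\alpha\delta)-m_i(u).$$
Then $\varphi(u_i-\alpha\delta)\le0<\varphi(u_i)$. Take $\eta>0$ smaller than all the finitely many numbers $\varphi(u_i)$. By the intermediate value theorem there is $u^0\in[u_i-\alpha\delta,u_i]$ with $\varphi(u^0)=\beta\eta$. Put $u^1=u^0+\alpha\delta$.

Apply the induction hypothesis to all the pits $(H_i^{u^0},P_i')$ and $(H_i^{u^1},P_i')$ so obtained, to all the targets $z^0,z^1$, and to $\varepsilon'=\min(\varepsilon/2,\varepsilon\eta)$. It gives a matrix $\Lambda'$ and, for each $(i,z)$, points $\xi^0$ and $\xi^1$. Put
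$$\Lambda=\mathrm{diag}(\Lambda',\Lambda',1/\delta,1/\eta),\qquad \xi=(\xi^0,u^0,\xi^1,u^1).$$
The first two blocks of $\Lambda\Gamma_{H_i}(\xi)$ are within $\varepsilon'$ of $z^0$ and $z^1$. The next coordinate equals $\alpha$, and the last is within $\varepsilon'/\eta$ of $\beta$. Finally, $\rho\xi\in P_i$ and $H_i(\rho\xi)<m_i(u^0)+\varepsilon'<m_i(u_i)+\varepsilon$. $\square$

**2.3** Now we iterate.

**Lemma 5.** There are an integer $L$ and a term map $\Psi(\xi,\theta)$, with $\xi$ and $\Psi(\xi,\theta)$ in $\mathbf R^L$, such that for every $N$ there are $a\in\mathbf R^L$ and reals $x_1<\dots<x_N$ with the following property.

For all $r\geq 1$ and $\varepsilon>0$ there are $\theta_1,\dots,\theta_{r-1}$ such that every word $w\in\{1,\dots,N\}^r$ has a starting point $\xi_1$ whose orbit $\xi_{j+1}=\Psi(\xi_j,\theta_j)$ satisfies
$$|\langle a,\xi_j\rangle-x_{w_j}|<\varepsilon\qquad(1\le j\le r).$$

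*Proof.* Take $H(y,t)$, $y\in\mathbf R^k$, from Lemma 3. Put $L=L_k$ and
$$\Psi(\xi,\theta)=D\,\Gamma_{H(\cdot,t)}(\xi)+b,\qquad\theta=(t,D,b),$$
where $D$ is a diagonal matrix.

Fix $t$ giving strict local minima $p_1,\dots,p_N$. Choose $a'$ so that the numbers $x_i=\langle a',p_i\rangle$ are distinct, and number them increasingly. Define $a$ by $\langle a,\xi\rangle=\langle a',\rho\xi\rangle$. A small enough box $P_i$ centred at $p_i$ gives a pit on which $|\langle a',y\rangle-x_i|<\varepsilon$.

The case $r=1$ is clear. Suppose the parameters have been chosen for words of length $r$. The starting points for a word $w$ form a nonempty open set $O_w$. Choose $R>0$, $b$ and points $z_w\in(0,1)^L$ with $Rz_w+b\in O_w$ for all $w$. Lemma 4, with a small enough tolerance, gives $\Lambda$ such that for all $i$ and $w$ some $\xi$ has
$$\rho\xi\in P_i,\qquad R\Lambda\,\Gamma_{H(\cdot,t)}(\xi)+b\in O_w .$$
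Place $(t,R\Lambda,b)$ at the front of the list of parameters. Then $\xi$ is a starting point for the word $iw$. $\square$

**2.4 Theorem 2 for continuous primitives.** In this subsection $M$ has the Khovanski property. The use of limits and small boundaries follows Charbonnel [C91] and Wilkie [W99]. The count of cubes in Lemma 7 goes back to Vitushkin (see [YC04]).

An *existential set* is a coordinate projection of the zero set of a term. These sets include the semialgebraic sets and the graphs of terms. They are closed under finite unions, intersections, products and projections. A *family* is the collection of fibres of one existential set. Within a family, the number of components is bounded.

Let $\mathcal L$ consist of the sets $S$ for which there is one family such that $S$ is the union of an increasing sequence of compact sets, each a Hausdorff limit of members of that family. We count $\emptyset$ as the limit of empty members.

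**Lemma 6.** $\mathcal L$ contains the existential sets. It is closed under finite unions, intersections, products, projections and topological closure. For $S\in\mathcal L$ there is $K$ such that $S\cap P$ has at most $K$ components for every compact box $P$, degenerate boxes included.

*Proof.* For an existential set, cut the zero set by balls before projecting. Unions, products and projections are immediate.

For intersections, write $A^\varepsilon$ for the $\varepsilon$-neighbourhood of $A$. If $A,A'$ are at Hausdorff distance less than $\varepsilon$ from compact sets $C,C'$, then
$$C\cap C'\subset A^\varepsilon\cap A'^{\,\varepsilon}\subset C^{2\varepsilon}\cap C'^{\,2\varepsilon}.$$
The middle sets belong to one family and tend to $C\cap C'$.

In particular, if $S=\bigcup C_j$, all the sets $C_j\cap P$ are limits from one family, independent of $j$ and $P$. So is their limit $\overline{S\cap P}$, and these sets exhaust $\overline S$. Finally, a bound on the number of components passes to compact Hausdorff limits and to increasing unions. $\square$

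Call a set *thin* if it lies in a member of $\mathcal L$ of measure zero. Thin subsets of $\mathbf R$ are finite. By Fubini's theorem, a thin $S\subset\mathbf R^n\times\mathbf R$ therefore has finite fibre over almost every $x\in\mathbf R^n$. Put
$$S^+=\{x:(x,0)\in\overline{S\cap\{t>0\}}\},$$
$$\Delta(S)=\{(x,t):\exists y\ \ (x,y)\in S,\ (x,y+t)\in S\}^+,$$
$$\Omega(S)=\{(x,t):\exists y\ \ (x,y)\in S,\ t|y|=1\}^+ .$$

**Lemma 7.** If $S$ is thin, so are $S^+$, $\Delta(S)$, $\Omega(S)$ and $\overline S$.

*Proof.* We may assume that $S\in\mathcal L$ is null. Then all four sets are in $\mathcal L$.

Let $W_\varepsilon$ be the projection of $S\cap\{0<t<\varepsilon\}$ to $\mathbf R^n$. It has at most $K$ components in each compact box, with $K$ independent of $\varepsilon$. Divide a large cube into $N^n$ equal cubes. After a slight translation, the fibre of $S$ over every vertex is finite. So for small $\varepsilon$ no vertex lies in $W_\varepsilon$.

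For each small closed cube meeting $W_\varepsilon$, take a face of least dimension that meets it. The part of $W_\varepsilon$ in this face avoids the boundary of the face. It is therefore open and closed in the part of $W_\varepsilon$ lying in the flat of the grid spanned by that face. Each flat thus contains at most $K$ such faces. There are $O(N^{n-1})$ flats of positive dimension, so $W_\varepsilon$ meets $O(N^{n-1})$ cubes. Since $S^+\subset\overline{W_\varepsilon}$ and $N$ is arbitrary, $S^+$ is null.

The sets in braces defining $\Delta(S)$ and $\Omega(S)$ have almost all fibres finite, so they are thin and the first part applies. Lastly, $\overline S=(S\times\mathbf R)^+$. $\square$

**Lemma 8.** If an open set $U\subset\mathbf R^n\times\mathbf R$ has thin boundary $S$, then its projection $U'\subset\mathbf R^n$ has thin boundary.

*Proof.* Let $x\in\partial U'$, so that $x\notin U'$. Take $x_j\to x$ in $U'$ and a component $(a_j,b_j)$ of the fibre of $U$ over $x_j$. Its finite endpoints give points of $S$. We may assume $a_j\to a$ and $b_j\to b$ in $[-\infty,\infty]$.

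If $a<b$, then $\{x\}\times(a,b)\subset S$, so $x\in\Delta(S)$. If $a=b$ is finite, again $x\in\Delta(S)$. If $a=b=\pm\infty$, then $x\in\Omega(S)$. $\square$

Call a continuous function $\mathbf R^n\to\mathbf R$ *good* if its graph is thin. Terms are good. Sums and products of good functions are good, because combining null members of $\mathcal L$ fibrewise leaves almost all fibres finite.

Let $\mathcal E$ be the class of coordinate projections of zero sets of good functions. It contains the existential sets, and it is closed under finite unions, intersections, products and projections.

**Lemma 9.** If $A\in\mathcal E$, then $\overline A$ and its complement are in $\mathcal E$, and $\partial\overline A$ is thin.

*Proof.* Let $A\neq\emptyset$ be a projection of $Z=\{F=0\}$, with $F\ge0$ good. The open set
$$\{(x,r,t,y):F(y)<t,\ |x-y|<r\}$$
has thin boundary. By Lemma 8, so does its projection $\{(x,r,t):d_t(x)<r\}$, where $d_t(x)=\mathrm{dist}(x,\{F<t\})$. That boundary contains $(x,d_t(x),t)$ for all $t>0$. Since $d_t(x)\to\mathrm{dist}(x,Z)$ as $t\downarrow0$, Lemma 7 shows that $\mathrm{dist}(\cdot,Z)$ is good.

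The strict epigraph of $d=\mathrm{dist}(\cdot,A)$ is a projection of that of $\mathrm{dist}(\cdot,Z)$. So $d$ is good, by Lemma 8. Now $\overline A=\{d=0\}$, its complement is $\{x:\exists z\ zd(x)=1\}$, and $\partial\overline A\subset(\mathrm{graph}\ d)^+$. $\square$

With $A$ and $Z$ as in this proof and $t>0$, let $A_t$ be the projection of $Z\cap\{|z|\le1/t\}$. These compact sets increase to $A$ as $t\downarrow0$. The set
$$\widehat A=\{(x,t):t=0,\text{ or }t>0\text{ and }x\in A_t\}$$
is closed and belongs to $\mathcal E$. If $A$ has empty interior, then $\widehat A=\partial\widehat A$ is thin, and so is $A\subset\widehat A^{\,+}$. Thus *every member of $\mathcal E$ with empty interior is thin.*

For nonempty $A\in\mathcal E$, let $\dim A$ be the largest $k$ such that some projection of $A$ to $k$ coordinates has interior. Put $\dim\emptyset=-1$. By what we have just shown, $\dim\overline A=\dim A=\dim A_t$ for small $t$.

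**Lemma 10.** If $\emptyset\ne D\subset A$ are in $\mathcal E$ and $\dim D=\dim A=k$, then $D$ has nonempty interior relative to $A$.

*Proof.* If $k=0$, then $A$ is finite. Otherwise choose a projection $\pi$ to $k$ coordinates such that $\pi D$ has interior. For each remaining coordinate $x_i$, the set $S_i=(\pi,x_i)(A)$ is thin. The map $\pi$ is injective on $A$ near any point whose image avoids the null set $\bigcup_i\Delta(S_i)$.

Cover such points by countably many open boxes $V$ with $\pi$ injective on $A\cap V$. Some $\pi(D\cap V)$ has positive measure, so it contains a nonempty open set $O$. Then $A\cap V\cap\pi^{-1}O\subset D$. $\square$

**Theorem 11.** If $M$ has the Khovanski property, then $M$ is o-minimal.

*Proof.* We show by induction on $\dim A$ that the complement of $A\in\mathcal E$ is in $\mathcal E$. Let $A\ne\emptyset$ and
$$D=\big((\overline A\times\mathbf R)\setminus\widehat A\big)^+ .$$
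By Lemma 9, $D\in\mathcal E$. It consists of the points of $\overline A$ which are not interior, relative to $\overline A$, to any $A_t$. So $\overline A\setminus D\subset A$.

If an open box $V$ meets $\overline A$, then $\dim(\overline A\cap V)=\dim(A_t\cap V)$ for some $t$. By Lemma 10, $\overline A\cap V\not\subset D$. So $D$ has no interior in $\overline A$, and Lemma 10 gives $\dim D<\dim A$. The induction hypothesis applies to $A\cap D$, and
$$\mathbf R^n\setminus A=(\mathbf R^n\setminus\overline A)\ \cup\ \big(D\setminus(A\cap D)\big)\in\mathcal E .$$

Hence $\mathcal E$ contains every definable set. The boundary of a definable $A\subset\mathbf R$ is the union of the sets $X\setminus\mathrm{int}\,X$ for $X=A$ and $X=\mathbf R\setminus A$. Both have empty interior, so they are thin and therefore finite. $\square$

**2.5 The converse.**

**Theorem 12.** For an enrichment $M$ of the real field by continuous functions, the following are equivalent. In (b)–(d), $\tau$ ranges over all terms, $\ell$ is its number of weights, and the implied constants may depend on $\tau$.

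(a) $M$ is o-minimal.

(b) $\Pi_\tau(n)=O(n^\ell)$.

(c) There is a function $c:\mathbf N\to\mathbf N$ such that $\Pi_\tau(n)=O(n^{c(\ell)})$.

(d) There is a function $c:\mathbf N\to\mathbf N$ such that $\mathrm{VC}_\tau(s)\le c(\ell)\log s+O(1)$.

*Proof.* Theorem 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial.

Assume (c). If a combination of $s$ atoms shatters $n$ inputs, then $2^n\le\Pi_\tau(sn)=O((sn)^{c(\ell)})$. Hence $n\le2c(\ell)\log s+O(1)$, which gives (d).

Now suppose (a) fails. By Theorem 11 the Khovanski property fails, so Lemma 5 applies. For fixed $r$, consider the term
$$\tau_r=\sum_{j=1}^r e_j\langle a,\xi_j\rangle-h,\qquad\text{where }\ \xi_{j+1}=\Psi(\xi_j,\theta_j).$$
Its weights are the $L$ coordinates of $\xi_1$. Its inputs are $a$, $h$, the $e_j$ and the $\theta_j$.

Let $N=2^q$, and take $\varepsilon$ smaller than half of every gap between the $x_i$. Lemma 5 provides a weight vector for every $w\in\{1,\dots,N\}^r$. On these vectors, suitable inputs make $\tau_r>0$ express $w_j\ge i$, for any given $j\le r$ and $i\le N+1$.

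Every Boolean function of $w_j$ is the parity of $N$ such tests, where the false test $w_j\ge N+1$ serves as padding. So the parity of $N$ atoms can read any one of the $rq$ binary digits of $w_1-1,\dots,w_r-1$. Therefore
$$\mathrm{VC}_{\tau_r}(N)\ge r\log N\qquad\text{for all }N=2^q .$$
Since $r$ is arbitrary and $L$ is fixed, (d) fails. $\square$

*Note.* There is thus no intermediate behaviour. Either the growth exponent never exceeds the number of weights, or it is unbounded for one fixed number of weights.

**2.6 An example in which many weights are needed.** For first-order formulas, finiteness of VC dimension can be tested in one variable (see [L92]). Nothing similar holds here, even in the $C^\infty$ setting. The rapidly growing sequences used here and in 3.2 are in the spirit of [FM05].

**Theorem 13.** For each $N\ge2$ there is a $C^\infty$ function $f:\mathbf R^N\to\mathbf R$ with the following properties. Every quantifier-free formula of $(\mathbf R,+,-,\cdot,<,f)$ with $\ell<N$ weights has growth function $O(n^\ell)$. The formula $f(v+y)>0$ has infinite VC dimension.

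*Proof.* In this proof, "definable" refers to the o-minimal structure $\mathbf R_{\exp}$ [W96].

If a definable $S\subset\mathbf R^m$ has empty interior, there is a continuous increasing $g$, with $g(x)>x$, such that $S$ contains no $z$ with $z_1\ge g(0)$ and $z_{i+1}\ge g(z_i)$ for all $i$. This follows by induction on $m$. Indeed, off a closed nowhere dense definable set, the fibres of $S$ over $\mathbf R^{m-1}$ are finite and locally bounded.

Only countably many sets are definable without parameters. So we can choose $a_1\ge10$ and $a_{j+1}\ge10a_j$ growing so fast that

$(*)$ every such $S$ with empty interior misses $\prod_{i\le m}[a_{j_i}/2,\,2a_{j_i}]$ whenever $j_1<\dots<j_m$ and $j_1$ is large enough.

For $j\geq 0$ put $p_j=(a_{Nj+1},\dots,a_{Nj+N})$ and $Q_j=\prod_{c=1}^N[a_{Nj+c}/2,\,2a_{Nj+c}]$. Let $\beta$ be a definable $C^\infty$ function that is positive on the open unit ball and zero elsewhere. Put
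$$f(x)=\sum\beta(x-p_i-p_j),$$
summed over the pairs $i<j$ for which the $i$-th binary digit of $j$ is 1. The supports are disjoint and locally finite. For $i<j$, the inequality $f(p_i+p_j)>0$ reads that digit, so the VC dimension is infinite.

We claim that in any definable family of sets $X_t\subset\mathbf R^N$ of dimension less than $N$, each member meets a bounded number of supports. Enlarge the family so that it is closed under translations and definable without parameters, with $t\in\mathbf R^m$. The $(m+1)$-tuples of points lying in a common member form a set of dimension at most
$$m+(m+1)(N-1)<(m+1)N .$$
By $(*)$, there is $K$ such that each $X_t$ meets at most $K$ of the boxes $Q_j$. The support indexed by $(i,j)$ lies both in $Q_j$ and in $p_j+Q_i$. So $X_t$ meets at most $K^2$ supports, as claimed.

Let $\ell<N$. We show by induction on terms that the functions $\tau(v,\cdot)$ on $\mathbf R^\ell$ all belong to one definable family. The only case needing proof is $\tau=f(\tau_1,\dots,\tau_N)$. The image of $(\tau_1(v,\cdot),\dots,\tau_N(v,\cdot))$ has dimension at most $\ell$. By the claim, $f$ agrees on it with a sum of boundedly many translates of $\beta$, which completes the induction. Theorem 1 for $\mathbf R_{\exp}$ now gives the bound. $\square$

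**2.7 Continuity is needed.** Let $C$ be the curve $x_1^4+x_2^4=1$, which has genus 3. Let $A$ be an infinite discrete set of its real points, and take the characteristic function of $A$ as the only primitive. This structure is not o-minimal, but it satisfies (b).

To see this, note that a quantifier-free formula is a Boolean combination of polynomial inequalities and conditions $P(v,y)\in A$, with $P$ polynomial. So $n$ inputs give $O(n)$ maps $P_i:\mathbf C^\ell\to\mathbf C^2$ of bounded degree.

Given $y$, start with $V=\mathbf C^\ell$. While some $i$ has $P_i(y)\in C$ and $P_i(V)\not\subset C$, replace $V$ by an irreducible component of $V\cap P_i^{-1}C$ through $y$. The final $V$ has bounded degree, and there are $O(n^j)$ possibilities of codimension $j$.

The truth of $P_i(y)\in A$ is determined by $V$, unless $P_i$ restricts to a nonconstant map $V\to C$. There are boundedly many such maps. Indeed, restrict them to a general curve section of $V$, and use the fact that the number of nonconstant maps from a curve of genus $g$ to $C$ is bounded in terms of $g$ (de Franchis; see [K86]).

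Finally, the polynomial inequalities have $O(n^{\ell-j})$ sign patterns on the real points of $V$ [BPR05]. This gives $O(n^\ell)$ labellings in all.

## 3 Application to sigmoidal neural networks

Let $\sigma:\mathbf R\to\mathbf R$ be continuous, and call it o-minimal if $(\mathbf R,+,-,\cdot,<,\sigma)$ is. In an architecture in the sense of [KM95, Section 3], each node applies a polynomial to inputs, weights and the $\sigma$-values of its predecessors. Such architectures compute exactly the terms in $\sigma$. So Theorem 12 says:

*A continuous activation function is o-minimal if and only if the growth exponents of its architectures are bounded in terms of the number of programmable parameters.*

We now turn to size. Consider networks built from input, weight and constant nodes by gates $+,-,\cdot,\sigma$, with the output compared to 0. Let $V_\sigma(W)$ be the largest VC dimension of such a network with at most $W$ nodes.

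### 3.1 A superquadratic lower bound.

**Theorem 14.** If a continuous $\sigma$ is not o-minimal, then $V_\sigma(W)=\Omega(W^2\log W)$.

*Proof.* We use Lemma 5, available by Theorem 11, within the digit extraction scheme of [GJ95] and [KS97]. Let $N=2^q$. For each $b\le q$, choose a polynomial $D_b$ of degree less than $N$ with $D_b(x_i)=\pm1$ according to the $b$-th binary digit of $i-1$. Take $\varepsilon$ so small that no $D_b$ vanishes within $\varepsilon$ of any $x_i$. Apply Lemma 5 with $r=N$.

The weights are $N$ vectors $y_1,\dots,y_N\in\mathbf R^L$. The inputs are $e,e'\in\mathbf R^N$ and the coefficients of a polynomial $D$ of degree less than $N$. The network computes
$$\xi_1=\sum_ie_iy_i,\qquad \xi_{j+1}=\Psi(\xi_j,\theta_j),\qquad D\Big(\sum_je'_j\langle a,\xi_j\rangle\Big).$$
Since $L$ and $\Psi$ do not depend on $N$, Horner's rule gives size $O(N)$.

Each $y_i$ can store an arbitrary word of length $N$. When $e$ and $e'$ are the $i$-th and $j$-th unit vectors and $D=D_b$, the sign of the output is the $b$-th digit of the $j$-th letter of the $i$-th word. These $N^2\log N$ inputs are therefore shattered. $\square$

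*Note.* If $\sigma$ is $C^2$, the same bound holds for ordinary networks with $W$ weights, in which each unit applies $\sigma$ to an affine function. Indeed, $\sigma$ is not affine, so $\sigma'\sigma''\ne0$ somewhere. As in [KS97], first and second difference quotients at that point approximate the identity and the product locally uniformly, using $O(1)$ units. The finitely many strict inequalities above survive this approximation.

### 3.2 The lower bound is sharp.

Given $1=a_0<a_1<\cdots$ tending to infinity, let $\sigma(x)=0$ for $x\le1$, and
$$\sigma(x)=1-\frac{a_j+a_{j+1}-x}{a_ja_{j+1}}\qquad(a_j\le x\le a_{j+1}).$$
This function is continuous and nondecreasing, with limits 0 and 1. It is not o-minimal, because $x(1-\sigma(x))=1$ defines $\{a_j:j\geq 0\}$. We shall show that if the $a_j$ grow fast enough, only polynomially many pieces of $\sigma$ matter on a given sample.

Call a sequence $(\alpha_j)_{j\ge1}$ *$K$-fast* if $\alpha_1\ge K$ and $\alpha_{j+1}\ge\alpha_j^K$ for all $j$.

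**Lemma 15.** Let $\mathcal F$ be a finite set of formulas $\varphi(z,b)$ of ordered fields, with $z$ of length at most $r$ and $b$ of length $q$. There is $K\geq 2$ with the following property. For every $K$-fast sequence and every $b\in\mathbf R^q$, the indices can be divided into at most $2q(r+1)+1$ intervals so that, for $\varphi\in\mathcal F$ and $j_1<j_2<\cdots$, the truth of $\varphi(\alpha_{j_1},\alpha_{j_2},\dots,b)$ depends only on which intervals contain $j_1,j_2,\dots$.

*Proof.* Otherwise take an ultraproduct of counterexamples as $K\to\infty$. By Łoś's theorem it suffices to find an internal partition there with the stated property.

Say that two positive infinite elements have the same *level* if each is bounded by a standard power of the other. The $\alpha_j$ have distinct, increasing levels. We use the following observation.

$(**)$ Let $F\supset\mathbf R$ be a subfield, and let $z_1,\dots,z_m$ have distinct levels, none occurring in $F$. Then a nonzero polynomial over $F$ is nonzero at $z$. Its sign depends only on the order of these levels among themselves and relative to the levels of $F$.

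Indeed, the ratio of two of its monomials is infinite or infinitesimal, according to the factor of highest level. So one monomial dominates, and the order of the levels determines which. In particular, a field of transcendence degree $d$ over $\mathbf R$ has at most $d$ levels.

Put $E_0=\emptyset$ and
$$F_t=\mathbf R(b,\alpha_j:j\in E_t),\qquad E_{t+1}=\{j:\text{the level of }\alpha_j\text{ occurs in }F_t\}.$$
Then $E_t\subset E_{t+1}$ and $|E_{t+1}|\le q+|E_t|$. So $F_r$ has at most $q(r+1)$ levels. Divide the indices according to whether the level of $\alpha_j$ is below, equal to or above each of them. This partition is internal, since each level contains at most one $\alpha_j$, and all the others can be compared with a fixed representative of that level.

Take two increasing tuples of at most $r$ indices, lying in the same intervals. They have the same entries in $E_{r+1}$. For some $t\in\{0,\dots,r\}$, neither tuple meets $E_{t+1}\setminus E_t$. Their entries in $E_t$ give the same elements of $F_t$, and $(**)$ applies over $F_t$ to the other entries. By quantifier elimination the two tuples satisfy the same formulas over $b$. $\square$

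**Theorem 16.** For a suitable sequence $(a_j)$, the above function $\sigma$ has $V_\sigma(W)=\Theta(W^2\log W)$.

*Proof.* By Theorem 14 we need only the upper bound. Treat constant nodes as inputs, so that there are finitely many networks with at most $W$ nodes. Put $n=W^3$ and $r=2nW$. Let $b$ list the coordinates of $n$ inputs together with $a_0,\dots,a_W$.

A *scheme* consists of a network, a labelling of the $n$ inputs, and an interval for each pair of an input and a $\sigma$-gate. The interval is either $(-\infty,1]$ or has its endpoints among $a_0,\dots,a_W$ and at most $r$ variables $z_i$. Replace each gate by the affine formula for $\sigma$ corresponding to its interval. Let $\varphi(z,b)$ say that some weight vector then puts every argument in its prescribed interval and produces the prescribed labelling.

These are finitely many formulas of ordered fields, and they do not depend on the sequence. Let $K(W)$ be given by Lemma 15, and take it nondecreasing in $W$. Choose $a_{j+1}\ge\max(K(j),a_j^{K(j)})$. Then $(a_j)_{j>W}$ is $K(W)$-fast for every $W$.

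Fix a network and $n$ inputs. Lemma 15 divides the indices $j>W$ into $W^{O(1)}$ intervals. Let $S$ consist of $0,\dots,W$ and the first $r$ and last $r$ indices of each interval, where these exist. Then $|S|=W^{O(1)}$.

We claim that every realizable labelling can be realized using only pieces of $\sigma$ whose finite endpoints have indices in $S$. Take weights realizing it, and let $J$ be the set of indices $j>W$ of endpoints of the pieces used. Then $|J|\le r$. In each interval, keep fixed the run of consecutive members of $J$ that ends at the last index, if there is such a run. Move the other members, in order, to the first positions of the interval.

This map takes $J$ into $S$. It preserves order and the intervals, and it keeps consecutive indices consecutive, also across the ends of intervals. By Lemma 15 the formula of the scheme remains true. Its prescribed intervals are still pieces of $\sigma$, which proves the claim.

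For each input there are $W^{O(W)}$ ways to assign these pieces to the gates. Under each assignment, every node computes a polynomial in the weights of degree at most $2^W$. Collect all these polynomials and their differences with the $a_j$, $j\in S$. This gives $P=W^{O(W)}$ polynomials. For weights as in the claim, their signs determine the labelling.

Now $P\ge\ell$ polynomials of degree at most $d$ in $\ell$ variables have at most $(8edP/\ell)^\ell$ sign patterns ([W68], [GJ95, Corollary 2.1]). As $\ell\le W$, the $n$ inputs receive at most $2^{O(W^2\log W)}$ labellings. So a shattered set of size at most $W^3$ has size $O(W^2\log W)$. Since subsets of shattered sets are shattered, the theorem follows. $\square$
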